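\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dB}{\delta_{\mathcal B}}
\newcommand{\dD}{\delta_{\mathcal{DCB}}}
\newcommand{\hB}{\hat\delta_{\mathcal B}}
\newcommand{\hD}{\hat\delta_{\mathcal{DCB}}}
\newcommand{\Loss}{\mathcal L_n}
\newcommand{\Err}{\mathcal E_n}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}
\newcommand{\sd}{\mathsf d}
\newcommand{\sF}{\mathsf F}
\newcommand{\sG}{\mathsf G}

\title{Constrained Denoising without Regularity:\\
Minimax Rates from the Tail of the Prior}
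\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distribution-constrained denoiser has the smallest risk among denoisers whose output is distributed like the latent variable. Jaffe, Ignatiadis and Sen proved that, if the underlying optimal transport map is bi-Lipschitz, its empirical Bayes approximation typically converges at the rate of deconvolution. We determine what happens in the Gaussian model when this hypothesis is dropped. We prove a rate of convergence for their procedure which holds for every prior with a finite second moment, with constants depending only on the dimension. We then show that this rate is optimal. Over priors on $\R^m$ with a bounded moment of order $q>2$, the minimax mean squared error is of exact order $(\log\log n)^{-q/2}$ for $m\ge3$, and is $(\log\log n)^{-q/2+o(1)}$ for $m=2$. Their procedure attains it when run with the nonparametric maximum likelihood estimator. Constrained denoising can therefore require exponentially more data than deconvolution.
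\end{abstract}

\section{Introduction}

\subsection{Problem Statement and Motivation}

We consider the Gaussian latent variable model in $\R^m$,
\begin{equation}\label{eq:model}
\Theta\sim G,\qquad Z=\Theta+\xi,\qquad \xi\sim\mathcal N(0,I_m)\ \text{independent of }\Theta .
\end{equation}
The prior $G$ is unknown, and we observe independent copies $Z_1,\dots,Z_n$ of $Z$, whose law is denoted by $F$. The best predictor of $\Theta$ is the posterior mean $\dB(z)=\E[\Theta\mid Z=z]$, but its values are less dispersed than the latent variables.

Jaffe, Ignatiadis and Sen \cite{JIS} analyze an empirical Bayes (EB) procedure which corrects this by transporting estimated posterior means onto an estimate of $G$. Their rate of convergence assumes that the oracle transport map is bi-Lipschitz. This excludes every prior with an atom or with disconnected support, and it is hard to check for the remaining priors. Our aim is to find the rate of convergence without it.

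\subsection{Distribution-Constrained Denoising and the Known Rate}

The oracle denoiser $\dD$ is the solution of
\begin{equation}\label{eq:DCB}\tag{$\mathcal{DCB}$}
\underset{\delta:\R^m\to\R^m}{\text{minimize}}\quad \E\|\delta(Z)-\Theta\|^2\qquad\text{s.t.}\qquad \delta(Z)\sim G .
\end{equation}
When $\dB(Z)$ has a density, $\dD=\nabla\phi\circ\dB$ for a convex function $\phi$ \cite{GTS}.

Algorithm~2 of \cite{JIS} takes as input an EB denoiser $\hB$ and an estimate $\hat G_n$ of $G$. It finds a coupling $\hat\rho$ of the uniform law on $\{1,\dots,n\}$ with $\hat G_n$ which minimizes $\int\|\hB(Z_i)-y\|^2\dd\hat\rho(i,y)$, and it returns
\begin{equation}\label{eq:alg}
\hD(Z_i)=\int y\dd\hat\rho(y\mid i).
\end{equation}
As in \cite{JIS}, the error of estimates $\hat\delta(Z_1),\dots,\hat\delta(Z_n)$, each of which may depend on the whole sample, is
\[
\Loss(\hat\delta)=\frac1n\sum_{i=1}^n\|\hat\delta(Z_i)-\dD(Z_i)\|^2 .
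\]
Let $\bar G_n$ be the empirical law of $n$ independent draws from $G$. The quality of the inputs is described by positive sequences $\alpha_n,\beta_n,\gamma_n\to0$ such that
\begin{align}
\frac1n\sum_{i=1}^n\|\hB(Z_i)-\dB(Z_i)\|^2&=O_\Pb(\alpha_n),\label{EBQ}\tag{EBQ}\\
W_2^2(\hat G_n,G)&=O_\Pb(\beta_n),\label{D}\tag{D}\\
W_2^2(\bar G_n,G)&=O_\Pb(\gamma_n).\label{EW}\tag{EW}
\end{align}
Theorem~4.5 of \cite{JIS} states that
\begin{equation}\label{eq:JIS}
\Loss(\hD)=O_\Pb(\alpha_n^{1/2}\vee\beta_n\vee\gamma_n)
\end{equation}
under three further conditions: (BC) $\dB(Z)$ has a density; (PD) its covariance is positive definite; and (R) $\phi$ is strongly convex with Lipschitz gradient.

\subsection{Summary of Results}

\noindent\textbf{A rate for every prior.}
We remove (BC), (PD) and (R). For every $G$ with a finite second moment, Theorem~\ref{thm:emp} gives
\[
\Loss(\hD)=O_\Pb\left(\Pb\Big(\|Z\|>c_m\sqrt{\log(1/\varepsilon_n)}\Big)\right),\qquad \varepsilon_n=\alpha_n\vee\beta_n\vee\gamma_n .
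\]
It follows from a stability inequality for the oracle problem (Theorem~\ref{thm:oracle}).

\medskip\noindent\textbf{Minimax optimality.}
Suppose that the tail of $G$ is bounded by a function $\tau$ which is heavier than Gaussian. For $m\ge3$, we show that the minimax risk lies between constant multiples of $\tau(C\sqrt{\log\log n})$ and $\tau(c\sqrt{\log\log n})$, and that \eqref{eq:alg} attains the upper bound (Theorem~\ref{thm:minimax}). For priors with a bounded $q$th moment, the exact rate is $(\log\log n)^{-q/2}$ (Corollary~\ref{cor:moment}). In particular, no bound by a power of $\varepsilon_n$, such as \eqref{eq:JIS}, holds uniformly over a moment class.

\subsection{Related Literature}

The oracle problem was solved in \cite{FMM,GTS}, and the procedure \eqref{eq:alg} was suggested in \cite[Appendix~E]{GTS}. Liang \cite{Liang} constructs other denoisers which approximately match the latent distribution. Under (R), the two-sample stability bound of Balakrishnan and Manole \cite[Theorem~3]{BM} can be used to replace $\alpha_n^{1/2}$ by $\alpha_n$ in \eqref{eq:JIS}. Rates for the inputs are given in \cite{SG,SGS}, and the minimax rate of deconvolution in $W_2^2$ is $1/\log n$ over suitable moment classes \cite{DM}.

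Recent work gives sharp H\"older stability of transport maps without (R). It covers bounded, compactly supported source densities \cite{Merigot}, Ahlfors regular sources \cite{Ford}, sources with an $L^p$ density relative to a density of bounded variation \cite{WW1}, and uniform or log-concave sources \cite{OpenAI,WW2}. Here the source is the law of $\dB(Z)$. It depends on the unknown prior and can be arbitrarily close to a discrete measure, so these results give no uniform bound. Lemma~\ref{lem:short} adapts their common idea, found in \cite{CDM,Merigot}, that a convex potential is regular on average. Its restriction of slopes to a ball also appears in \cite{WW1}.

Our lower bound uses several known devices: shifted quantile couplings of periodic measures \cite{DSS}, Koch-type curves as in Assouad \cite{Assouad}, moment matching for Gaussian mixtures \cite{WY}, and the instability of transport near a tie, as in Letrouit \cite{Letrouit}. In the last of these, source and target are chosen freely. The main difficulty here is that both are determined by a single prior.

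\section{Preliminaries on Optimal Transport}

Throughout, $G$ has a finite second moment. We write $\varphi$ for the standard Gaussian density, $f=G*\varphi$, $\Pi_z$ for the posterior given $Z=z$, and $B(x,r)$ for a closed ball. Put $X=\dB(Z)$ and let $\mu$ be its law. Since $\E\|X-\Theta\|^2\le\E\|Z-\Theta\|^2$, we have $W_2^2(\mu,G)\le m$.

A \emph{randomized denoiser} is a random vector $Y\sim G$ defined jointly with $Z\sim F$. Its \emph{excess cost} is
\[
\Delta(Y)=\E\|X-Y\|^2-W_2^2(\mu,G)\ge0 .
\]
Kantorovich duality \cite[Theorem~5.10]{Villani} provides $a:\R^m\to(-\infty,\infty]$ in $L^1(\mu)$ and $b:\R^m\to[-\infty,\infty)$ in $L^1(G)$ such that
\begin{equation}\label{eq:dual}
D(x,y):=\|x-y\|^2+a(x)-b(y)\ge0\ \text{ for all }x,y,\qquad \E D(X,Y)=\Delta(Y).
\end{equation}
Any two points $(x,y),(x',y')$ in the support of an optimal coupling satisfy the monotonicity inequality $\langle x-x',y-y'\rangle\ge0$.

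Finally, let $T_G(u)=\Pb(\|Z\|>u)$. Conditioning on the sign of the first coordinate of $\Theta$ shows that
\begin{equation}\label{eq:tail}
T_G(u)\ge\Pb(\xi_1>u)\ge ce^{-u^2}\qquad\text{for all }u\ge0 .
\end{equation}

\section{Oracle Constrained Bayes Denoising}\label{sec:oracle}

Our first result says that a randomized denoiser with small excess cost is close to the oracle. It is proved in Appendix~\ref{app:oracle}.

\begin{theorem}\label{thm:oracle}
For every $G$ with a finite second moment, problem \eqref{eq:DCB} has an $F$-a.s.\ unique solution $\dD$, and $\Delta(\dD(Z))=0$. There is a constant $C$, depending only on $m$, such that for every randomized denoiser $Y$ and every $R\ge0$,
\begin{equation}\label{eq:oracle}
\E\|Y-\dD(Z)\|^2\le C\left\{T_G(R)+e^{CR^2}\Delta(Y)^{1/4}+\Delta(Y)\right\}.
\end{equation}
\end{theorem}

The proof sorts the transported mass by the distance it travels. Moves of length $O(R)$ are stable, because the posterior mean is sensitive to $z$ in every direction in which the prior is locally spread out. Longer moves may be unstable, but their total cost is at most a constant times $T_G(R)+\Delta(Y)$. The appearance of a tail probability here, and not of a truncated second moment, is what makes the final rate exact.

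\section{Empirical Constrained Bayes Denoising}\label{sec:emp}

We now let $G$ be unknown. The proofs for this section are in Appendix~\ref{app:emp}.

\subsection{A Rate for Arbitrary Inputs}\label{sub:rate}

Let $\tilde G_n$ be the empirical law of $\dD(Z_1),\dots,\dD(Z_n)$, which is distributed as $\bar G_n$. We collect the errors of the inputs in
\[
\Err=\Big(\frac1n\sum_{i=1}^n\|\hB(Z_i)-\dB(Z_i)\|^2\Big)^{1/2}+W_2(\hat G_n,\tilde G_n).
\]

\begin{theorem}\label{thm:emp}
There are $c,C>0$, depending only on $m$, such that the following hold for every $G$ with a finite second moment and every measurable choice of $\hat\rho$ in \eqref{eq:alg}.
\begin{enumerate}
\item[(i)] If $\E\Err^2\le\varepsilon$ with $0<\varepsilon\le1$, then $\E\Loss(\hD)\le C\,T_G\big(c\sqrt{\log(1/\varepsilon)}\big)$.
\item[(ii)] Under \eqref{EBQ}, \eqref{D} and \eqref{EW}, with $\varepsilon_n=\alpha_n\vee\beta_n\vee\gamma_n$,
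\[
\Loss(\hD)=O_\Pb\Big(T_G\big(c\sqrt{\log(1/\varepsilon_n)}\big)\Big).
\]
\end{enumerate}
\end{theorem}

Thus consistent inputs always give a consistent output. The rate is a power of $\varepsilon_n$ if $G$ is sub-Gaussian, and it is $(\log(1/\varepsilon_n))^{-q/2}$ if $G$ has a finite $q$th moment.

\subsection{Minimax Rates}\label{sub:minimax}

From now on, $\hat G_n$ is a nonparametric maximum likelihood estimator (NPMLE), that is, a maximizer of $\sum_i\log(G'*\varphi)(Z_i)$ over all probability measures $G'$ on $\R^m$ (see \cite{SGS} for existence). We take $\hB$ to be the posterior mean under $\hat G_n$. Sharper bounds on these inputs are known in many cases \cite{SG,SGS}. The following crude one suffices, and we prove it in order to have uniformity over moment classes.

\begin{proposition}\label{prop:npmle}
If $\int\|\theta\|^q\dd G\le M_q$ for some $q>2$, then the NPMLE satisfies $\E\Err^2\le C(\log n)^{-1/2}$ for $n\ge3$, where $C$ depends only on $m,q,M_q$.
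\end{proposition}

Let $\tau:[0,\infty)\to(0,1]$ be nonincreasing, and assume that, as $u\to\infty$,
\begin{equation}\label{T}\tag{T}
\tau(u)=O(u^{-q})\ \text{ for some }q>2,\qquad \log(1/\tau(u))=o(u^2).
\end{equation}
Let $\mathcal G(\tau)$ be the set of priors with $G(\|\theta\|>u)\le\tau(u)$ for all $u\ge0$, and write $\ell_n=\sqrt{\log\log n}$. This brings us to the main result.

\begin{theorem}\label{thm:minimax}
Assume \eqref{T}. If $m\ge3$, there are $c,C>0$ such that for all large $n$,
\[
c\,\tau(C\ell_n)\le\inf_{\hat\delta}\sup_{G\in\mathcal G(\tau)}\E\Loss(\hat\delta)
\le\sup_{G\in\mathcal G(\tau)}\E\Loss(\hD)\le C\,\tau(c\ell_n).
\]
The upper bound holds for every $m\ge1$. If $m=2$, then for every $\epsilon>0$ the lower bound holds with $c_\epsilon\tau(\ell_n^{1+\epsilon})$ on the left. The lower bounds remain true if $G$ is required to satisfy \textnormal{(BC)} and \textnormal{(PD)}.
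\end{theorem}

\begin{corollary}\label{cor:moment}
For every $q>2$,
\[
\inf_{\hat\delta}\ \sup_{G:\ \int\|\theta\|^q\mathrm dG\le1}\E\Loss(\hat\delta)\quad
\begin{cases}\ \asymp(\log\log n)^{-q/2}&\text{if }m\ge3,\\[2pt]
\ =(\log\log n)^{-q/2+o(1)}&\text{if }m=2,\end{cases}
\]
and these rates are attained by $\hD$ with the NPMLE.
\end{corollary}

On the same class, $G$ and $\dB$ can be estimated at a rate which is a power of $\log n$, by Proposition~\ref{prop:npmle}. The additional logarithm is therefore due to the transport step alone.

The lower bound rests on the following construction. For a suitable asymmetric periodic prior on a line, the cost of transporting $\mu$ to $G$ decreases if a small amount of mass is passed along the line, and the saving is proportional to the length. We bend a piece of this prior of length $\asymp R^2$ into a loop with a gap of width $2R$. The saving then pays for moving mass across the gap, by way of two distant atoms. The choice between these atoms is a tie up to an error $e^{-cR^2}$. When $R\asymp\ell_n$, the tie can be broken either way by a change in the prior which $n$ observations cannot detect. For $m\ge3$, the loop can be folded into a ball of radius $O(R)$ without creating shortcuts, so it may be given prior mass $\tau(CR)$.

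\section{Discussion}

Without regularity of the transport map, the worst-case difficulty of distribution-constrained denoising is set by the tail of the prior at distance $\sqrt{\log\log n}$. The procedure of \cite{JIS} is optimal in this sense and needs no tuning to the tail.

The results have limits. We treat only the Gaussian likelihood, whereas \eqref{eq:JIS} allows other likelihoods and is the faster bound when (R) holds. The lower bound is asymptotic and uses priors which depend on $n$. For $m=2$ we identify the exponent but not the exact order, and for sub-Gaussian priors we have not optimized the exponent.

\appendix

\section{Proofs from Section~\ref{sec:oracle}}\label{app:oracle}

In this appendix $R\ge1$, and constants depend only on $m$. Define
\[
\Psi(z)=\int e^{\|\theta-z\|^2/4}\dd\Pi_z(\theta).
\]
Then $\E\Psi(Z)=\E e^{\|\xi\|^2/4}=2^{m/2}$, and $e^{\|\dB(z)-z\|^2/4}\le\Psi(z)$ by Jensen's inequality. We first bound the cost of long moves.

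\begin{lemma}\label{lem:long}
Every randomized denoiser satisfies
\[
\E\big[\|X-Y\|^2;\ \|X-Y\|>15R\big]\le2\Delta(Y)+C\,T_G(R).
\]
\end{lemma}

\begin{proof}
Let $r=5R$. By \eqref{eq:dual}, $b(y)-a(x)\le4r^2$ for $x,y\in B(0,r)$. After adding a common constant to $a$ and $b$, we may assume that $b\le2r^2$ and $a\ge-2r^2$ on this ball. Put
\[
\chi(u)=\operatorname{sign}(u)(|u|-2r^2)_+,\qquad h(u)=(u-4r^2)_+-(-u)_+ .
\]
For all real $u,v$ we have $h(v-u)\le\chi(v)-\chi(u)\le(v-u)_+$. Moreover, $h$ is $1$-Lipschitz and $b(Y)-a(X)=\|X-Y\|^2-D(X,Y)$. Since $Y$ and $\Theta$ have the same law,
\begin{align}
\E(\|X-Y\|^2-4r^2)_+-\Delta(Y)&\le\E\chi(b(Y))-\E\chi(a(X))\notag\\
&=\E[\chi(b(\Theta))-\chi(a(X))]\notag\\
&\le\E\big[\|X-\Theta\|^2;\ \|X\|\vee\|\Theta\|>r\big].\label{eq:trunc}
\end{align}
The last step uses $\chi(b)\le0\le\chi(a)$ on $B(0,r)$.

We split \eqref{eq:trunc} according to the size of $Z$. Choose a smooth function $\omega$ with $\mathbf 1_{\|z\|>2R}\le\omega(z)\le\mathbf 1_{\|z\|>R}$ and $\|\nabla^2\omega\|\le C$. We have $\E[\|X-\Theta\|^2\mid Z]\le\E[\|\xi\|^2\mid Z]$, so Gaussian integration by parts gives
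\[
\E\big[\|X-\Theta\|^2;\|Z\|>2R\big]\le\E\big[\|\xi\|^2\omega(Z)\big]
=\E\big[m\,\omega(Z)+\operatorname{tr}\nabla^2\omega(Z)\big]\le C\,T_G(R).
\]
If $\|Z\|\le2R$ and $\|X\|\vee\|\Theta\|>5R$, then $\|X-Z\|\vee\|\xi\|>3R$. This has probability at most $Ce^{-9R^2/4}$. Since $\E\|X-\Theta\|^4\le C$, Cauchy--Schwarz and \eqref{eq:tail} bound its contribution by $Ce^{-R^2}\le C\,T_G(R)$. To conclude, note that $u\le2(u-4r^2)$ for $u>9r^2$.
\end{proof}

Next we treat short moves. Let $Y,Y'$ be randomized denoisers defined with the same $Z$, and put $V=Y-Y'$ and $\Delta=\Delta(Y)+\Delta(Y')$.

\begin{lemma}\label{lem:short}
Let $A=\{\Psi(Z)\le e^{2R^2},\ \|X-Y\|\vee\|X-Y'\|\le15R\}$. Then $\E[\|V\|^2;A]\le e^{CR^2}\Delta^{1/4}$.
\end{lemma}

\begin{proof}
Since $\|V\|\le30R$ on $A$, we may assume that $\Delta\le1$. We write $\Lambda$ for a quantity $e^{CR^2}$ in which $C$ may change between occurrences. Let $H(z)=\nabla\dB(z)$, which is the covariance matrix of $\Pi_z$.

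\emph{Step 1: localization.} Partition $\R^m$ into unit cubes. Fix a cube $Q$ for which $A_Q=A\cap\{Z\in Q\}$ has positive probability, and a point $z_0\in Q$ with $\Psi(z_0)\le e^{2R^2}$. Let $Q^+$ be the concentric cube of side $3$. For $z\in Q^+$,
\[
\Pi_z(\mathrm d\theta)=\frac{e^{\langle z-z_0,\theta-z_0\rangle}\,\Pi_{z_0}(\mathrm d\theta)}{e^{\|z-z_0\|^2/2}f(z)/f(z_0)} .
\]
The denominator is the total mass of the numerator. It is at most $C\Psi(z_0)\le\Lambda$, and it is at least $1/\Lambda$ by Jensen's inequality and $\|\dB(z_0)-z_0\|\le3R$. It follows that $\int\|\theta-z_0\|^3\dd\Pi_z\le\Lambda$. The derivatives of $H$ are third central moments of $\Pi_z$, so
\begin{equation}\label{eq:local}
f\le\Lambda F(Q),\qquad \|H\|+\|\nabla H\|\le\Lambda\qquad\text{on }Q^+ .
\end{equation}
On $A_Q$, both $Y$ and $Y'$ lie in $B_Q=B(z_0,18R+\sqrt m)$.

\emph{Step 2: a bound on $H(Z)V$.} For $y\in B_Q$ with $b(y)>-\infty$, define on $Q^+$
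\[
g_y(z)=\|\dB(z)-z_0\|^2-\|\dB(z)-y\|^2+b(y),\qquad \Phi=\sup_yg_y .
\]
Then $\nabla g_y(z)=2H(z)(y-z_0)$, so the first two derivatives of $g_y$ are bounded by $\Lambda$. By \eqref{eq:dual}, $\Phi(z)\le\|\dB(z)-z_0\|^2+a(\dB(z))$, which is finite almost everywhere. Hence $\Phi$ is finite and $\Lambda$-Lipschitz, and $\Phi(z)-g_y(z)\le D(\dB(z),y)$.

For $0<t\le1$, $z\in Q$ and a coordinate vector $e_j$, put
\[
s_j(z)=\Phi(z+te_j)+\Phi(z-te_j)-2\Phi(z)+\Lambda t^2 .
\]
Taylor's formula for $g_y$, followed by a supremum over $y$, shows that $s_j\ge0$. Using instead $g_Y$ at one of the points $Z\pm te_j$ and $g_{Y'}$ at the other, we get
\[
2t\,|\langle e_j,H(Z)V\rangle|\le s_j(Z)+D(X,Y)+D(X,Y')\qquad\text{on }A_Q .
\]
We also have $\int_Qs_j\dd z\le\Lambda t^2$. Indeed, the second difference integrates to the difference between the integrals of $\Phi(\cdot+te_j)-\Phi$ over $Q$ and over $Q-te_j$. This function is bounded by $\Lambda t$, and the two cubes differ by a set of volume $2t$.

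By \eqref{eq:local}, $\E[s_j(Z);A_Q]\le\Lambda F(Q)t^2$. Summing over $j$ and $Q$ gives $\E[\|H(Z)V\|;A]\le\Lambda(t+\Delta/t)$. Optimizing over $t$,
\begin{equation}\label{eq:HV}
\E[\|H(Z)V\|;A]\le\Lambda\Delta^{1/2}.
\end{equation}

\emph{Step 3: removing $H(Z)$.} Let $\bar\theta$ be the mean of $G$ conditioned on $B_Q$, let
\[
S=\int_{B_Q}(\theta-\bar\theta)(\theta-\bar\theta)^\top\dd G(\theta),
\]
and let $S^\dagger$ be its pseudoinverse. For $z\in Q$ and $\theta\in B_Q$ we have $\varphi(z-\theta)\ge1/\Lambda$, so \eqref{eq:local} gives $S\preceq\Lambda F(Q)H(z)$. Since $Y$ and $Y'$ have law $G$, the vector $V$ lies in the range of $S$ almost surely on $A_Q$, and
\[
\E[V^\top S^\dagger V;A_Q]\le4\operatorname{tr}(S^\dagger S)\le4m .
\]
On $A_Q$ we have $\|V\|^4\le(V^\top SV)(V^\top S^\dagger V)$ and $V^\top SV\le\Lambda F(Q)\|H(Z)V\|$. By Cauchy--Schwarz,
\[
\E[\|V\|^2;A_Q]\le\Lambda\,F(Q)^{1/2}\,\E[\|H(Z)V\|;A_Q]^{1/2}.
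\]
Sum over $Q$, apply Cauchy--Schwarz once more, and use \eqref{eq:HV}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $U=\|X-Y\|\vee\|X-Y'\|$, so that $\|V\|\le2U$. Lemma~\ref{lem:long} bounds $\E[\|V\|^2;U>15R]$ by $C(\Delta+T_G(R))$. By Markov's inequality and \eqref{eq:tail}, the event $\{U\le15R\}\setminus A$ contributes at most $CR^2e^{-2R^2}\le C\,T_G(R)$. With Lemma~\ref{lem:short}, this gives
\begin{equation}\label{eq:two}
\E\|Y-Y'\|^2\le C\{T_G(R)+e^{CR^2}\Delta^{1/4}+\Delta\}.
\end{equation}

Gluing an optimal coupling of $\mu$ and $G$ to $(Z,X)$ produces a randomized denoiser with zero excess cost. Apply \eqref{eq:two} to two copies of it which are independent given $Z$, and let $R\to\infty$. The copies agree, so they equal $\dD(Z)$ for a measurable function $\dD$. By \eqref{eq:two} again, this is the only denoiser with zero excess cost. Since $\E\|\delta(Z)-\Theta\|^2=\E\|\delta(Z)-X\|^2+\E\|X-\Theta\|^2$, it is the unique solution of \eqref{eq:DCB}.

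Taking $Y'=\dD(Z)$ proves \eqref{eq:oracle} for $R\ge1$. The case $R<1$ follows from the case $R=1$ after enlarging $C$.
\end{proof}

\section{Proofs from Section~\ref{sec:emp}}\label{app:emp}

\subsection{Proofs from Subsection~\ref{sub:rate}}

\begin{proof}[Proof of Theorem~\ref{thm:emp}]
Let $\Omega$ be an event determined by the sample, with $\E[\Err^2;\Omega]\le\varepsilon\le1$. We claim that
\begin{equation}\label{eq:event}
\E[\Loss(\hD);\Omega]\le C\,T_G\big(c\sqrt{\log(1/\varepsilon)}\big).
\end{equation}

Given the sample, draw $(I,\hat Y)\sim\hat\rho$. On $\Omega$, draw $Y$ so that $(\hat Y,Y)$ is an optimal coupling of $\hat G_n$ and $\tilde G_n$; this can be done measurably \cite[Corollary~5.22]{Villani}. Off $\Omega$, set $Y=\dD(Z_I)$. In both cases the conditional law of $Y$ is $\tilde G_n$. Unconditionally, therefore, $Z_I\sim F$ and $Y\sim G$, so $Y$ is a randomized denoiser.

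Write $\|\cdot\|_*$ for the $L^2$ norm given the sample, and let $s_n=\|\dB(Z_I)-\dD(Z_I)\|_*$. Then $\E s_n^2=W_2^2(\mu,G)\le m$. The optimality of $\hat\rho$ and the triangle inequality for $W_2$ give $\|\hB(Z_I)-\hat Y\|_*\le s_n+\Err$. Hence $\|\dB(Z_I)-Y\|_*\le s_n+2\Err\mathbf 1_\Omega$, and
\[
\Delta(Y)\le4\E[s_n\Err+\Err^2;\Omega]\le4\sqrt{m\varepsilon}+4\varepsilon .
\]
On $\Omega$, Jensen's inequality gives
\[
\Loss(\hD)\le\|\hat Y-\dD(Z_I)\|_*^2\le2\Err^2+2\|Y-\dD(Z_I)\|_*^2 .
\]
Theorem~\ref{thm:oracle} now yields $\E[\Loss(\hD);\Omega]\le C\{T_G(R)+e^{CR^2}\varepsilon^{1/8}\}$. Choose $R$ so that $e^{CR^2}\varepsilon^{1/8}=e^{-R^2}$. Then \eqref{eq:tail} proves \eqref{eq:event}.

Part (i) is the case in which $\Omega$ is the whole space. In part (ii) we have $\Err^2=O_\Pb(\varepsilon_n)$, so $\Omega=\{\Err^2\le\varepsilon_n^{1/2}\}$ has probability tending to one. Apply \eqref{eq:event} with $\varepsilon=\varepsilon_n^{1/2}$, use Markov's inequality, and decrease $c$.
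\end{proof}

\subsection{Proofs from Subsection~\ref{sub:minimax}: Upper Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:npmle}]
Let $\hat f=\hat G_n*\varphi$, let $\hat\Pi_z$ be the posterior under $\hat G_n$, and let $\bar F_n$ be the empirical law of the sample. By \cite[Theorem~1]{FG}, the moment assumption implies
\[
\E W_1(\bar F_n,F)+\E W_2^2(\tilde G_n,G)\le Cn^{-c}.
\]
Differentiating the likelihood in the direction of a point mass shows that $\frac1n\sum_i\varphi(Z_i-\theta)/\hat f(Z_i)\le1$ for all $\theta$. The left side has $\hat G_n$-integral one, so equality holds $\hat G_n$-a.e. Consequently,
\begin{equation}\label{eq:KKT}
\frac1n\sum_i\frac{f(Z_i)}{\hat f(Z_i)}\le1,\qquad \hat G_n=\frac1n\sum_i\hat\Pi_{Z_i},\qquad
\int e^{\|\theta-Z_i\|^2/2}\dd\hat\Pi_{Z_i}=\frac{\varphi(0)}{\hat f(Z_i)}\le n .
\end{equation}
The last two relations give $\|\hB(Z_i)-Z_i\|^2\le2\log n$ and $\E\int\|\theta\|^q\dd\hat G_n\le C(\log n)^{q/2}$.

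\emph{The marginal density.} Let $d_n=\frac12\|f-\hat f\|_1$ and $0<\lambda<1$. Splitting at radius $\lambda^{-1/(m+2)}$ shows that $\int f\wedge\lambda\le C\lambda^c$. The function $2f/(f+\hat f+\lambda)$ is $C/\lambda$-Lipschitz. Its $\bar F_n$-integral is at most $1$, by \eqref{eq:KKT} and the concavity of $u\mapsto2u/(1+u)$. Thus
\[
d_n^2\le\frac12\int\frac{(f-\hat f)^2}{f+\hat f}=\int\frac{2f^2}{f+\hat f}-1
\le2\int f\wedge\lambda+\frac C\lambda W_1(\bar F_n,F).
\]
Taking $\lambda$ to be a small negative power of $n$ gives $\E d_n\le Cn^{-c}$.

For $0<v\le1$, the characteristic functions of $G$ and $\hat G_n$ differ at frequency $\omega$ by at most $2\min(1,d_ne^{\|\omega\|^2/2})\le2d_n^{v/2}e^{v\|\omega\|^2/4}$. Let $\varphi_v$ be the $\mathcal N(0,vI_m)$ density. Fourier inversion gives
\begin{equation}\label{eq:fourier}
\|(G-\hat G_n)*\varphi_v\|_\infty\le Cv^{-m/2}d_n^{v/2},\qquad
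\|f-\hat f\|_\infty+\|\nabla f-\nabla\hat f\|_\infty\le Cd_n^{1/2}.
\end{equation}

\emph{The posterior mean.} By Tweedie's formula,
\[
\hB(z)-\dB(z)=\frac{\nabla\hat f(z)-\nabla f(z)+(\hB(z)-z)(f(z)-\hat f(z))}{f(z)} .
\]
Hence $\|\hB(Z_i)-\dB(Z_i)\|^2\le Cd_n\lambda^{-2}\log n$ when $f(Z_i)\ge\lambda$. The opposite event has probability at most $C\lambda^c$, and $\E\|\hB(Z_i)-\dB(Z_i)\|^4\le C\log^2n$. Cauchy--Schwarz and another choice of $\lambda$ give $\E\|\hB(Z_i)-\dB(Z_i)\|^2\le Cn^{-c}$.

\emph{The prior.} Convolution with $\varphi_v$ moves a measure by at most $\sqrt{mv}$ in $W_2$. Also, $W_2^2(\nu,\nu')\le2\int\|x\|^2\dd|\nu-\nu'|$ \cite[Theorem~6.15]{Villani}. Splitting this integral at radius $u$ and using \eqref{eq:fourier}, we obtain
\[
\E W_2^2(\hat G_n,G)\le C\big\{v+u^{m+2}v^{-m/2}n^{-cv}+u^{2-q}(\log n)^{q/2}\big\}.
\]
Take $v=(\log n)^{-1/2}$ and let $u$ be a sufficiently large power of $\log n$.
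\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
By \eqref{T}, some moment of order greater than $2$ is bounded on $\mathcal G(\tau)$, and
\[
T_G(2u)\le\tau(u)+2^{m/2}e^{-u^2/4}\le C\tau(u).
\]
Now combine Proposition~\ref{prop:npmle} with Theorem~\ref{thm:emp}(i).
\end{proof}

\subsection{Proofs from Subsection~\ref{sub:minimax}: Lower Bounds}

\subsubsection*{A periodic prior on the line}

For $P>0$, let $g$ be the $P$-periodic measure on $\R$ with mass $3P/4$ at $0$ and mass $P/4$ at $P/4$. Let $\sG$ be its right-continuous primitive, normalized so that $\sG(s)-s$ has mean zero over a period. Define
\[
\sF=\sG*\varphi,\qquad \sd(z)=z+\frac{\sF''(z)}{\sF'(z)},\qquad
\sx=\sd\circ\sF^{-1},\qquad \sy(v)=\inf\{s:\sG(s)\ge v\}.
\]
Thus $\sd$ is the posterior mean under $g$, while $\sx$ and $\sy$ are the quantile functions of the posterior mean and of the prior. Each of these functions is the identity plus a bounded $P$-periodic function. The functions $\sF,\sd,\sx$ are smooth with positive derivatives.

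\begin{lemma}\label{lem:line}
There are $P,t\in(0,1)$, constants $\kappa,C_0>0$, and functions $\sa,\sbb:\R\to\R$ such that for all $s,s'$,
\[
|\sa(s)-\kappa s|\le C_0,\qquad|\sbb(s)-\kappa s|\le C_0,\qquad (s-s')^2+\sa(s)-\sbb(s')\ge0 .
\]
Equality holds in the last inequality when $(s,s')=(\sx(v),\sy(v-t))$ for some $v$.
\end{lemma}

\begin{proof}
Let $I(t)=\int_0^P(\sy(v-t)-\sx(v))\,\sx'(v)\dd v$. We first show that $I(0)>0$ for small $P$. For this computation, multiply lengths and masses by $\sigma=2\pi/P$, which preserves the sign of $I(0)$. The period becomes $2\pi$, the noise variance becomes $\sigma^2$, and $\sd(z)=z+\sigma^2\sF''(z)/\sF'(z)$.

Now $\sG=5\pi/8$ on $[0,\pi/2)$ and $\sG=9\pi/8$ on $[\pi/2,2\pi)$. So $\sy$ jumps by $\pi/2$ at $5\pi/8$ and by $3\pi/2$ at $9\pi/8$, and $\sy(v)-v$ has mean zero. Put $\epsilon=e^{-\sigma^2/2}$ and $u(z)=(3\cos z+\sin z)/2$. As $\sigma\to\infty$, the Fourier series of $g$ gives $\sF'=1+\epsilon u+O(\epsilon^2)$ in $C^2$, and $\sF(z)=z+O(\epsilon)$. Hence
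\[
\sx(v)=v+\sigma^2\epsilon\,u'(v)+O(\epsilon)\quad\text{in }C^1 .
\]
Substituting and integrating by parts over a period,
\begin{align*}
I(0)&=\sigma^2\epsilon\int_0^{2\pi}(\sy(v)-v)u''(v)\dd v+O(\epsilon)\\
&=-\sigma^2\epsilon\Big\{\frac\pi2u'\Big(\frac{5\pi}8\Big)+\frac{3\pi}2u'\Big(\frac{9\pi}8\Big)\Big\}+O(\epsilon)
=\frac\pi2\Big(3\cos\frac\pi8-4\sin\frac\pi8\Big)\sigma^2\epsilon+O(\epsilon).
\end{align*}
Since $\tan(\pi/8)=\sqrt2-1<3/4$, this is positive for large $\sigma$.

Fix such a $P$ and return to the original units. By continuity, $I(t)>0$ for some $t\in(0,1)$. Set $\kappa=2I(t)/P$ and
\[
\sa(s)=2\int_0^s\big\{\sy(\sx^{-1}(z)-t)-z\big\}\dd z,\qquad \sbb(s')=\inf_s\{(s-s')^2+\sa(s)\}.
\]
The function $\sa(s)-\kappa s$ is periodic, which gives the first two bounds. The function $\sa(s)+s^2$ is convex and has $2\sy(v-t)$ as a subgradient at $\sx(v)$, which gives the equality case.
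\end{proof}

\subsubsection*{A curve without shortcuts}

The \emph{spindle} of a segment $[x,x']$ is the set of points $y+y^\perp$ with $y\in[x,x']$, $y^\perp\perp x'-x$, and $\|y^\perp\|\le\frac12\min(\|y-x\|,\|y-x'\|)$. The spindles of two distinct edges of $\mathbb Z^m$ with a common vertex meet only at that vertex. If the edges have no common vertex, their spindles are at distance at least $1/2$.

Let $h=20k$. If $m\ge3$, take $k=100$ and $J=h^2$. If $m=2$, take any integer $k\ge100$ and $J=h+4k^2$. In both cases $h<J\le h^2$.

\begin{lemma}\label{lem:koch}
For every integer $r\ge0$, there is a self-avoiding lattice path $\Gamma_r:[0,J^r]\to\R^m$ of unit speed from $0$ to $h^re_1$ which lies in the spindle of $[0,h^re_1]$ and satisfies
\[
\|\Gamma_r(s)-\Gamma_r(s')\|^2\ge\frac1{8J}\min(|s-s'|^2,|s-s'|).
\]
\end{lemma}

\begin{proof}
To \emph{raise} an edge $[x,x']$ by a vector $v$ means to replace it with the path through $x,x+v,x'+v,x'$. Start from the straight path from $0$ to $he_1$, and raise the edges $[(9k+2i)e_1,(9k+2i+1)e_1]$, $0\le i<k$, by $2ke_2$. The result has $h+4k^2$ edges, and for $m=2$ we call it $\Gamma_1$.

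For $m\ge3$, choose $2k^2$ pairwise disjoint edges of this path which are parallel to $e_2$, and raise each by one of $0,e_3,\dots,ke_3$. This can add any even number of edges up to $4k^3=h^2$, so we can obtain a path $\Gamma_1$ with exactly $h^2$ edges.

In both cases $\Gamma_1$ is self-avoiding. Its edges off the axis have first coordinate in $[9k,11k]$ and lie within $\sqrt5k$ of the axis. Hence the spindles of all its edges lie in the spindle of $[0,he_1]$.

Let $\Gamma_0=[0,e_1]$. Obtain $\Gamma_r$ from $h\Gamma_{r-1}$ by replacing each edge with an image of $\Gamma_1$ under a lattice isometry. By induction, $\Gamma_r$ is self-avoiding, and its part with parameters in $[iJ^j,(i+1)J^j]$ lies in the spindle of the corresponding edge of $h^j\Gamma_{r-j}$.

Put $d=|s-s'|$. If $2J^j<d\le2J^{j+1}$ with $j\ge0$, the edges corresponding to $s$ and $s'$ have no common vertex. The squared distance is then at least $h^{2j}/4\ge J^j/4\ge d/(8J)$. If $d\le2$, the distance is at least $d/2$ by self-avoidance.
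\end{proof}

\subsubsection*{The two priors}

Let $K$ be a large constant, to be fixed in Lemma~\ref{lem:flip}. Set
\[
L=Kh^r,\qquad R^2=\kappa KJ^r/3,
\]
where $r$ is the smallest nonnegative integer for which $R^2\ge30\log\log n$. Until the final proof, constants $c,C$ do not depend on $K$ or $n$. All statements hold for $K$ large and then $n$ large depending on $K$, and $o(\cdot)$ refers to $n\to\infty$ with $K$ fixed. Since $L^2\ge3KR^2/\kappa$, we may assume that $L\ge100R$. Since $J>h$, we have $L=o(R^2)$.

Let $\Gamma:[0,N]\to\R^m$ be the unit-speed path which visits
\[
-Re_1,\quad-\tfrac L2e_1,\quad-\tfrac L2e_1+Le_2,\quad\tfrac L2e_1+Le_2,\quad\tfrac L2e_1,\quad Re_1
\]
in this order. Its third piece is a translate of $K\Gamma_r$, and the other four are straight. Then $N=KJ^r+3L-2R$, so
\begin{equation}\label{eq:N}
3R^2\le\kappa N=(3+o(1))R^2 .
\end{equation}
Call a parameter at which $\Gamma$ changes direction a \emph{corner}. There are at most $2N/K$ corners. For some $c_0>0$ independent of $K$,
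\begin{equation}\label{eq:chord}
\|\Gamma(s)-\Gamma(s')\|^2\ge\min(c_0d^2,\,c_0Kd,\,4R^2),\qquad d=|s-s'| .
\end{equation}
Indeed, within one piece this follows from Lemma~\ref{lem:koch}. Two consecutive pieces lie in cones at their common endpoint which are separated by an angle of at least $\pi/2-\arctan\frac12$, and this reduces their case to the previous one. The first and last pieces are at distance $2R$. Any other two pieces are at distance at least $L/2$, and $L^2\ge KN/2$.

Next let $k_n=\lceil\log n\rceil$ and $\eta=k_n^{-3}\ge ce^{-R^2/10}$. Consider polynomials of degree at most $k_n$, with the supremum norm on $[-1,1]$. By the Markov inequality $\|p'\|_\infty\le k_n^2\|p\|_\infty$, the functional $p\mapsto p(\eta)-p(-\eta)$ has norm at most $2/k_n$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\lambda=\lambda_+-\lambda_-$ on $[-1,1]$ of total mass zero and total variation at most $2/k_n$.

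Normalizing $\delta_\eta+\lambda_-$ and $\delta_{-\eta}+\lambda_+$ gives probability measures $A^\pm$ with the same first $k_n$ moments and with $A^\pm(\{\pm\eta\})=1-o(1)$. Put
\[
p_0=-Le_2,\qquad p_1=\tfrac R2e_2,\qquad p_2=-\tfrac R2e_2 .
\]
Let $A_1^\pm$ be the image of $A^\pm$ under $s\mapsto p_1+se_1$. Let $A_2$ have mass $1-1/k_n$ at $p_2$, with the rest spread uniformly on $B(p_2,1)$. With $w=\tau(3L)$ and $M=(g([0,N])+t)/w$, define
\begin{equation}\label{eq:priors}
\nu^\pm=(1-w)M\delta_{p_0}+\Gamma_\#(g|_{[0,N]})+\frac t2(A_1^\pm+A_2),\qquad G^\pm=\nu^\pm/M .
\end{equation}
Each $G^\pm$ has mass $1-w$ at $p_0$, and the rest of its support is at distance between $L/2$ and $3L$ from $p_0$. After the translation taking $p_0$ to the origin, which does not affect the estimation problem, both priors belong to $\mathcal G(\tau)$. Neither is supported on a hyperplane. Their posterior covariances are therefore positive definite, so $\dB$ is a local diffeomorphism, and (BC) and (PD) hold.

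By \eqref{T}, $\log M=o(L^2)$. Expanding $((A^+-A^-)*\varphi)/\varphi$ in Hermite polynomials and using Cauchy--Schwarz, we also get
\begin{equation}\label{eq:TV}
\|(\nu^+-\nu^-)*\varphi\|_1\le\Big(\sum_{j>k_n}\frac4{j!}\Big)^{1/2}=o(1/n).
\end{equation}

\subsubsection*{The oracle moves mass across the gap}

For the next two lemmas, fix either sign and omit it. We work with the rescaled measure $\mathbf P=M\Pb$, under which $\Theta$ has distribution $\nu$, and write $\mathbf E=M\E$.

We first define an idealized posterior mean $\tilde X$. If $\Theta\in B(p_j,1)$ with $j\in\{0,1,2\}$, set $\tilde X=p_j$. Otherwise $\Theta=\Gamma(s)$ for a unique $s$. Let $v_0=\sG(0-)$, $v_1=\sG(N)$ and $\sF_N=((\sG\vee v_0)\wedge v_1)*\varphi$, and set
\[
\zeta=\langle\xi,\Gamma'(s)\rangle,\qquad V=\sF_N(s+\zeta),\qquad\tilde X=\Gamma(\sx(V)).
\]
Here $\Gamma'$ is a one-sided derivative where necessary, and an argument of $\Gamma$ outside $[0,N]$ is replaced by the nearest endpoint. On the event that $\Theta$ lies on the curve, $s+\zeta$ has $\mathbf P$-density $\sF_N'$. So on this event $V$ is distributed as Lebesgue measure on $(v_0,v_1)$.

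\begin{lemma}\label{lem:approx}
We have $\|\tilde X-\Theta\|\le C(1+\|\xi\|)$ and $\mathbf E\|X-\tilde X\|^2\le CN/\sqrt K$.
\end{lemma}

\begin{proof}
Suppose that $\Theta=\Gamma(s)$, and put $\varrho=\min(s,N-s)$. Clipping $\sG$ to $[v_0,v_1]$ changes its value at $s+u$ by at most $(|u|+1)\mathbf 1_{|u|\ge\varrho}$. Since $\sx$ is Lipschitz and $\sx\circ\sF=\sd$,
\begin{equation}\label{eq:clip}
|\sx(V)-\sd(s+\zeta)|\le C(1+\|\xi\|),\qquad
\E\big[|\sx(V)-\sd(s+\zeta)|^2\mid s\big]\le Ce^{-c\varrho^2}.
\end{equation}
This proves the first claim, because $\sd(z)-z$ is bounded.

Let $\theta\ne p_0$ be in the support of $\nu$. Then $\nu(B(\theta,2))\ge c$. By \eqref{eq:N} and \eqref{eq:chord}, the curve has $\nu$-mass at most $C(1+u^2)$ in any ball of radius $u$. Together with $\log M=o(L^2)$, this gives $\int e^{-\|\theta'-\theta\|^2/20}\dd\nu(\theta')\le C$. For $z=\theta+\xi$, we have
\[
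(\nu*\varphi)(z)\ge ce^{-\|\xi\|^2},\qquad \|z-\theta'\|^2\ge\tfrac12\|\theta'-\theta\|^2-\|\xi\|^2 .
\]
Therefore
\begin{equation}\label{eq:post}
\int e^{\|\theta'-\theta\|^2/5}\dd\Pi_z(\theta')\le Ce^{2\|\xi\|^2}.
\end{equation}
By Jensen's inequality, $\|X-\theta\|\le C(1+\|\xi\|)$. So $\E[\|X-\tilde X\|^2\mid\Theta=\theta]\le C$.

Now suppose that $\theta=\Gamma(s)$, with $s$ at distance more than $\sqrt K$ from all corners and endpoints. By \eqref{eq:chord}, $\nu$ agrees on $B(\theta,c\sqrt K)$ with a copy of $g$ laid along the tangent line. The posterior for this line measure also satisfies \eqref{eq:post}, and the two posteriors have the same conditional law on the ball.

If $\|\xi\|^2\le c'K$ with $c'$ small, \eqref{eq:post} bounds their masses and their first moments about $\theta$ outside the ball by $Ce^{-cK}$. Their means then differ by at most $Ce^{-cK}$, and the mean for the line measure is $\Gamma(\sd(s+\zeta))$. With \eqref{eq:clip} and the Gaussian tail of $\xi$, this gives $\E[\|X-\tilde X\|^2\mid\Theta=\theta]\le Ce^{-cK}$.

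The remaining points $\theta\ne p_0$ have total $\nu$-mass at most $CN/\sqrt K$. Hence $\mathbf E[\|X-\tilde X\|^2;\Theta\ne p_0]\le CN/\sqrt K$.

Finally, $\|X-p_0\|^2\le9L^2\,\Pb(\Theta\ne p_0\mid Z)$. Splitting according to whether $\|Z-p_0\|\le L/4$, we find
\[
\mathbf E[\|X-p_0\|^2;\Theta=p_0]\le18L^2M\,\Pb(\|\xi\|\ge L/4)=o(1).\qedhere
\]
\end{proof}

Let $\mathcal T$ be the set of points within distance $R/10$ of $\Gamma([0,R])=[-2Re_1,-Re_1]$. The next lemma shows that almost all of the mass which the oracle places near $p_1$ and $p_2$ comes from observations in $\mathcal T$.

\begin{lemma}\label{lem:supply}
We have $\mathbf P\big(\dD(Z)\in B(p_1,1)\cup B(p_2,1),\ Z\notin\mathcal T\big)\le CK^{-1/4}$.
\end{lemma}

\begin{proof}
Let $Y=\dD(Z)$. Put $\tilde Y=p_j$ if $Y\in B(p_j,1)$, and $\tilde Y=Y$ otherwise. We construct nearly optimal dual and primal solutions of the transport problem between $\tilde X$ and $\tilde Y$.

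\emph{Step 1: dual potentials.} Choose $d_0$ so that $c_0d^2\ge2\kappa d\ge\kappa d+2C_0$ for $d\ge d_0$, and assume that $c_0K\ge2\kappa$. Set $\tilde a(p_0)=\tilde b(p_0)=0$ and, for $j=1,2$,
\begin{align*}
\tilde a(\Gamma(s))&=\sa(s)+(\kappa d_0+2C_0)\mathbf 1\{s\text{ is within }d_0\text{ of a corner}\},&
\tilde b(\Gamma(s))&=\sbb(s),\\
\tilde a(p_j)&=\kappa N+C_0-\tfrac54R^2,&\tilde b(p_j)&=\tfrac54R^2-C_0 .
\end{align*}
Let $\tilde D(x,y)=\|x-y\|^2+\tilde a(x)-\tilde b(y)$. We claim that
\begin{equation}\label{eq:slack}
\tilde D\ge0,\qquad\text{and}\qquad\tilde D(x,p_j)\ge R^2/2\ \text{ if }j\in\{1,2\}\text{ and }x\notin\Gamma([0,R]).
\end{equation}

Consider first $x=\Gamma(s)$ and $y=\Gamma(s')$, and let $d=|s-s'|$. Then $\sbb(s')-\sa(s)\le\kappa d+2C_0$. If $d\ge d_0$, nonnegativity follows from \eqref{eq:N} and \eqref{eq:chord}. If $d<d_0$ and no corner lies between $s$ and $s'$, it follows from Lemma~\ref{lem:line}. Otherwise it follows from the indicator term in $\tilde a$.

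For $i,j\in\{1,2\}$, we have $\|\Gamma(s)-p_j\|^2\ge\frac54R^2$ and
\begin{align*}
\tilde D(\Gamma(s),p_j)&\ge\|\Gamma(s)-p_j\|^2-\tfrac54R^2+\kappa s,\\
\tilde D(p_j,\Gamma(s))&\ge\|\Gamma(s)-p_j\|^2-\tfrac54R^2+\kappa(N-s),\\
\tilde D(p_i,p_j)&\ge\kappa N-\tfrac52R^2\ge R^2/2 .
\end{align*}
If $s>R$, then either $\|\Gamma(s)\|\ge2R$ or $s>N-R$, and in both cases the first line is at least $R^2$. Lastly, $\tilde D(p_0,p_0)=0$, and $\tilde D\ge L^2/4-8R^2\ge R^2$ when exactly one argument is $p_0$. This proves \eqref{eq:slack}.

\emph{Step 2: a coupling.} The function $\sy$ pushes Lebesgue measure on $(v_0,v_1)$ to $g|_{[0,N]}$. So the following rules define a coupling $\pi$ of the $\mathbf P$-distributions of $\tilde X$ and $\tilde Y$.
\begin{itemize}
\item For $v\in(v_0+t,v_1)$, send $\Gamma(\sx(v))$ to $\Gamma(\sy(v-t))$.
\item For $v\in(v_0,v_0+t)$, split $\Gamma(\sx(v))$ equally between $p_1$ and $p_2$.
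\item Send the mass at $p_1$ and $p_2$ to the points $\Gamma(\sy(v))$, $v\in(v_1-t,v_1)$.
\item Leave the mass at $p_0$ in place.
\end{itemize}
Moves of the first kind have bounded length. By Lemma~\ref{lem:line}, they have $\tilde D=0$ unless $v$ is within $C$ of a corner or an endpoint, in which case $\tilde D\le C$. Moves of the second and third kinds involve parameters within $C$ of $0$ and of $N$, respectively, so they have length at most $CR$ and $\tilde D\le CR$. Thus
\[
\int\tilde D\dd\pi\le CN/K+CR,\qquad \operatorname{cost}(\pi):=\int\|x-y\|^2\dd\pi\le CN .
\]

\emph{Step 3: comparison.} By Lemma~\ref{lem:approx} and $\mathbf E\|Y-\tilde Y\|^2\le1$,
\[
\mathcal E:=\|X-\tilde X\|_{L^2(\mathbf P)}+\|Y-\tilde Y\|_{L^2(\mathbf P)}\le C\sqrt N\,K^{-1/4}.
\]
Since $(X,Y)$ is an optimal coupling, the triangle inequality gives $\|\tilde X-\tilde Y\|_{L^2(\mathbf P)}\le\operatorname{cost}(\pi)^{1/2}+2\mathcal E$. The pair $(\tilde X,\tilde Y)$ has the same marginals as $\pi$, so
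\[
\mathbf E\tilde D(\tilde X,\tilde Y)=\int\tilde D\dd\pi+\mathbf E\|\tilde X-\tilde Y\|^2-\operatorname{cost}(\pi)\le CNK^{-1/4}.
\]
By \eqref{eq:slack} and \eqref{eq:N}, $\mathbf P(\tilde Y\in\{p_1,p_2\},\ \tilde X\notin\Gamma([0,R]))\le CK^{-1/4}$. By the first claim of Lemma~\ref{lem:approx}, $\mathbf P(\tilde X\in\Gamma([0,R]),\ Z\notin\mathcal T)\le CNe^{-cR^2}=o(1)$. Adding these two bounds completes the proof.
\end{proof}

\subsubsection*{The two oracles disagree}

Write $\dB^\pm$, $\dD^\pm$, $f^\pm$ and $\mathbf P^\pm$ for the objects associated with $G^\pm$.

\begin{lemma}\label{lem:flip}
If $K$ is a sufficiently large constant, then for all large $n$,
\[
\int\|\dD^+-\dD^-\|^2\,(f^+\wedge f^-)\dd z\ge cw .
\]
\end{lemma}

\begin{proof}
Restrict $\nu^\pm$ to the first straight piece of $\Gamma$. This restriction does not depend on the sign, and its posterior mean has the form $\psi(z_1)e_1$.

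Let $z\in\mathcal T$. The first piece contributes at least $ce^{-R^2/100}$ to $(\nu^\pm*\varphi)(z)$. The rest of the support is at distance at least $R$ from $z$, and $p_0$ is at distance at least $L/2$. So the rest contributes at most $CNe^{-R^2/2}+Me^{-L^2/8}$. Since $L,N=O(R^2)$ and $\log M=o(L^2)$,
\begin{equation}\label{eq:flat}
\|\dB^\pm(z)-\psi(z_1)e_1\|\le e^{-R^2/3}\qquad\text{for }z\in\mathcal T .
\end{equation}
Moreover, $\psi'\ge e^{-CR}$ on $[-3R,0]$. To see this, recall that $\psi'(z_1)$ is a posterior variance. The most likely atom has posterior mass at least $c/L$ and lies within $CR$ of $z_1$. A neighbouring atom, at distance between $P/4$ and $P$, therefore has posterior mass at least $e^{-CR}$.

Let $y_1^\pm=p_1\pm\eta e_1$ and $y_2^\pm=p_2$, and put $U_j^\pm=\{z\in\mathcal T:\dD^\pm(z)=y_j^\pm\}$. After removing a Lebesgue null set, monotonicity and \eqref{eq:flat} give
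\[
\pm\eta\,(\psi(z_1)-\psi(z_1'))\ge-4Re^{-R^2/3}\qquad\text{for }z\in U_1^\pm,\ z'\in U_2^\pm .
\]
If $z\in U_1^+\cap U_1^-$ and $z'\in U_2^+\cap U_2^-$, both signs apply, and so
\[
|z_1-z_1'|\le4R\eta^{-1}e^{CR-R^2/3}\le e^{-R^2/5}.
\]
Thus either $U_2^+\cap U_2^-$ is empty, or $U_1^+\cap U_1^-$ lies in a slab of width $2e^{-R^2/5}$. The event that $Z$ lies both in $\mathcal T$ and in such a slab has $\mathbf P^+$-measure at most $CNe^{-R^2/5}+M\Pb(\|\xi\|\ge L/2)=o(1)$. Hence there is $j\in\{1,2\}$ with $\mathbf P^+(Z\in U_j^+\cap U_j^-)=o(1)$.

Fix $K$ so large that the bound in Lemma~\ref{lem:supply} is at most $t/8$. Since $\nu^+(\{y_j^+\})=t/2-o(1)$, we have $\mathbf P^+(Z\in U_j^+)\ge3t/8-o(1)$. The event $\dD^-(Z)\in B(p_j,1)\setminus\{y_j^-\}$ has measure $o(1)$ under $\mathbf P^-$, and hence also under $\mathbf P^+$ by \eqref{eq:TV}.

Consequently, on a set of observations of $\mathbf P^+$-measure at least $t/4$, we have $\dD^+=y_j^+$ while $\dD^-$ lies in the support of $\nu^-$ outside $B(p_j,1)$. On this set, $\|\dD^+-\dD^-\|\ge R/2$. By \eqref{eq:TV}, the integral in the lemma is at least $cR^2/M$. Finally, $M\le CR^2/w$ by \eqref{eq:N}.
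\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:minimax}]
We use the inequalities $\|x-y\|^2+\|x-y'\|^2\ge\frac12\|y-y'\|^2$ and $\prod_if^\pm(z_i)\ge\prod_i(f^+\wedge f^-)(z_i)$. For any estimator, they give
\[
\E_{G^+}\Loss(\hat\delta)+\E_{G^-}\Loss(\hat\delta)
\ge\frac12\Big(\int f^+\wedge f^-\Big)^{n-1}\int\|\dD^+-\dD^-\|^2\,(f^+\wedge f^-).
\]
By \eqref{eq:TV} and Lemma~\ref{lem:flip}, the right side is at least $c\,\tau(3L)$.

The minimality of $r$ gives $R^2\le30J\ell_n^2$. If $m\ge3$, then $J=h^2$, so $L=(3K/\kappa)^{1/2}R\le C\ell_n$. If $m=2$, then $L\le CR^{2\log h/\log J}$, and the exponent tends to $1$ as $k\to\infty$. Choosing $k$ so that it is less than $1+\epsilon$ gives $3L\le\ell_n^{1+\epsilon}$ for large $n$. Since $\tau$ is nonincreasing, both lower bounds follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moment}]
Take $\tau(u)=1\wedge u^{-q}$. By Markov's inequality, the moment class is contained in $\mathcal G(\tau)$, which gives the upper bound. After translation, the priors \eqref{eq:priors} have $q$th moment at most $w(3L)^q=1$, which gives the lower bounds.
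\end{proof}

\end{document}
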